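\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\BB}{\mathcal{B}}
\DeclareMathOperator{\LL}{LL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remarks}[theorem]{Remarks}

\title{Variations of fractional Brownian sheets\\ along arbitrary rectangular partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
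\maketitle

\begin{abstract}
\noindent
We study the variations of a fractional Brownian sheet along partitions which may depend on the sample path. For any number of parameters and any Hurst indices, we find the exact $\psi$-variation over all partitions into boxes. This extends Taylor's theorem on Brownian motion, with a constant that does not depend on the number of parameters. For two parameters and Hurst indices at most $\frac12$, the weighted quadratic variations converge uniformly over all grids with at most $n$ intervals per side and mesh at most $\delta_n\to0$ if and only if $\delta_n\log\log n\to0$. If moreover the two indices are equal, the extreme values of the unweighted quadratic variation over the grids $\pi\times\pi$ with steps in $[1/n,2/n]$ are $1\pm(\mathsf P+o(1))n^{-1/2}$, where $\mathsf P>0$ is a limit of Parisi variational formulas. The main tools are graph containers, chaining and the Malliavin calculus.
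\end{abstract}

\section{Introduction}

Let $B$ be a Brownian motion and let $B(I)$ be its increment over an interval $I$. The sums $\sum_{I\in\pi_n}B(I)^2$ converge almost surely to $1$ along deterministic partitions $\pi_n$ of $[0,1]$ with mesh $o(1/\log n)$ (see \cite{Dudley}). This limit is not a property of the path alone. If the partition may depend on the path, the sums are unbounded \cite{Levy} and can be given any limit \cite{DOS}. Even steps of length $1/n$ and $2/n$ are enough to move the limit: group the increments in pairs and merge a pair when its two terms have the same sign, and the limit becomes $1+1/\pi$. The exact size of the largest sums was found by Taylor \cite{Taylor}. With $\psi(x)=x^2/(2\log\log(1/x))$ for small $x$,
\begin{equation}\label{eq:taylor}
\lim_{\delta\to0}\ \sup_{\mathrm{mesh}(\pi)\le\delta}\ \sum_{I\in\pi}\psi(|B(I)|)=1\qquad\text{a.s.}
\end{equation}

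In this paper we treat these questions for a fractional Brownian sheet $W$ with $N$ parameters. For a box $R$, let $|R|$ be its volume, $z_R$ its lower corner, $W(R)$ the increment of $W$ over $R$, and $Z(R)$ this increment divided by its standard deviation. The weighted quadratic variation along a partition $\Pi$ of the unit cube into boxes is
\begin{equation}\label{eq:V}
\sum_{R\in\Pi}f(W_{z_R})\,|R|\,Z(R)^2 .
\end{equation}
Our starting point is the theorem of R\'eveillac \cite{Reveillac} for the regular $n\times n$ grid. For Hurst indices $\alpha,\beta<\frac12$ with $\alpha+\beta>\frac12$ and suitable smooth $f$, it says that (\ref{eq:V}) differs from the Riemann sum of $f(W)$ by an asymptotically mixed Gaussian term of order $n^{-1}$. We obtain three results on what happens when the partition is free.

The first one (Theorem \ref{thm:exact}) gives the exact variation over all partitions into boxes, for every $N$ and all Hurst indices. For the Brownian sheet it reads
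\begin{equation}\label{eq:res1}
\lim_{\delta\to0}\ \sup_{\mathrm{mesh}(\Pi)\le\delta}\ \sum_{R\in\Pi}\psi(|W(R)|)=1\qquad\text{a.s.},
\end{equation}
with the same $\psi$ as in (\ref{eq:taylor}). Taylor's constant is that of the law of the iterated logarithm, so one might expect the limit $N$: by \cite{OreyPruitt}, almost every point is a corner of arbitrarily small boxes with $W(R)^2\sim 2N|R|\log\log(1/|R|)$. However, these boxes have very different shapes and cross each other. The main work is to show that disjoint families of them cover almost no volume.

The second result (Theorem \ref{thm:grids}) concerns grids $\pi\times\tau$, for $N=2$ and $\alpha,\beta\le\frac12$. Here the one-parameter pathology almost disappears. Outside a single null set, (\ref{eq:V}) converges to $\int f(W_z)\,dz$ for every continuous $f$ and every sequence of grids with at most $n$ intervals per side and mesh at most $\delta_n$, provided that
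\begin{equation}\label{eq:res2}
\delta_n\log\log n\longrightarrow0 .
\end{equation}
For $\delta_n\to0$ this condition is also necessary.

The third result (Theorem \ref{thm:parisi}) replaces the central limit theorem when the grid is optimized. Take $f=1$, $\alpha,\beta\le\frac12$, and steps between $1/n$ and $2/n$. The largest deviation of (\ref{eq:V}) from $1$ is then of order $n^{-1/2}$. If $\alpha=\beta$ and the same partition is used on both axes, we identify the constant:
\begin{equation}\label{eq:res3}
\sqrt n\ \sup_{\pi}\Big(\sum_{R\in\pi\times\pi}|R|\,Z(R)^2-1\Big)\longrightarrow\mathsf P_\alpha\in(0,\infty)\qquad\text{a.s.}
\end{equation}
The number $\mathsf P_\alpha$ is the ground state energy of a spin glass of Sherrington--Kirkpatrick type whose configurations are partitions.

Variations of sheets along regular grids have been studied in \cite{Reveillac2,Reveillac,RST,PakkanenReveillac}. Adler and Pyke \cite{AdlerPyke} prove convergence uniformly over the domain of summation, for given partitions. Friz and Victoir \cite{FrizVictoir} compare the $p$-variation over grids with that over all partitions into rectangles. With one parameter, Taylor's theorem was extended to Gaussian and Hermite processes in \cite{KawadaKono,DudleyNorvaisa,BasseWeber}, and conditions for independence of the partition are given in \cite{ContDas}. We are not aware of earlier versions of (\ref{eq:res1})--(\ref{eq:res3}) for $N\ge2$.

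Several ideas are borrowed. The lower bounds in Theorems \ref{thm:exact} and \ref{thm:grids} adapt the covering argument of \cite{Taylor}. The upper bound in (\ref{eq:res1}) uses the container algorithm of Kleitman and Winston \cite{KleitmanWinston} (see the survey \cite{Samotij}), together with an overlap estimate in the spirit of C\'ordoba and Fefferman \cite{CordobaFefferman}. As in \cite{NourdinNualart,Reveillac}, Gaussian behaviour is obtained by Malliavin integration by parts, which we use in the form given in \cite{Chatterjee,NPV}. The Parisi formula is proved in \cite{Talagrand} for scalar spins and in \cite{Panchenko} for vector spins; we quote the version of Chen and Mourrat \cite{ChenMourrat}.

Section \ref{sec:prelim} fixes the notation. The three theorems are stated and proved in Section \ref{sec:main}, and the lemmas they rely on are proved in Section \ref{sec:lemmas}.

\section{Preliminaries and notations}\label{sec:prelim}

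Intervals are of the form $[a,b)$, boxes are products of intervals, and partitions are finite. The letter $C$ denotes a deterministic constant which may depend on the Hurst indices and on the exponents fixed in a statement.

\subsection{The fractional Brownian sheet}

For $\gamma\in(0,1)$, let $\HH_\gamma$ be the completion of the step functions on $\real$ for the scalar product
\begin{equation}\label{eq:cov}
\langle\1_{[a,b)},\1_{[c,d)}\rangle=\tfrac12\big(|d-a|^{2\gamma}+|c-b|^{2\gamma}-|d-b|^{2\gamma}-|c-a|^{2\gamma}\big).
\end{equation}
The Fourier transform identifies $\HH_\gamma$ with the Hermitian functions in $L^2(c_\gamma|\xi|^{1-2\gamma}d\xi)$, for some $c_\gamma>0$. Put $e_I=|I|^{-\gamma}\1_I$. From (\ref{eq:cov}) we get
\begin{align}
0\le\langle e_I,e_{I'}\rangle&\le2\,(|I'|/|I|)^{\gamma\wedge(1-\gamma)}&&\text{if }I'\subset I,\label{eq:nested}\\
|\langle\1_I,\1_{I'}\rangle|&\le C(1+\dist(I,I'))^{2\gamma-2}&&\text{if }|I|,|I'|\le4.\label{eq:decay}
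\end{align}

\begin{definition}
Let $H_1,\dots,H_N\in(0,1)$ and let $W$ be an isonormal Gaussian process on $\HH=\HH_{H_1}\otimes\dots\otimes\HH_{H_N}$, defined on a complete probability space. The fractional Brownian sheet with these Hurst indices is the continuous version of $W_z=W(\1_{[0,z)})$.
\end{definition}

For $R=I_1\times\dots\times I_N$ we set
\[
e_R=e_{I_1}\otimes\dots\otimes e_{I_N},\qquad W(R)=W(\1_R),\qquad Z(R)=W(e_R).
\]
The law of the family $(Z(R))_R$ is invariant under translations and under separate dilations of the axes.

\subsection{Malliavin calculus and Gaussian inequalities}

We refer to \cite{Nualart} for the derivative $D$ and the space $\mathbb D^{1,2}$. If $F$ belongs to the $q$th Wiener chaos and $G\in\mathbb D^{1,2}$, then
\begin{equation}\label{eq:ibp}
\E[FG]=q^{-1}\E\langle DF,DG\rangle .
\end{equation}
We identify finite rank operators on $\HH$ with tensors, and write $\|B\|$ and $\|B\|_2$ for the operator and Hilbert--Schmidt norms. The double integral $I_2$ is the linear map with $I_2(h\otimes k)=W(h)W(k)-\langle h,k\rangle$. For symmetric $B$ and $B'$,
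\begin{equation}\label{eq:gamma}
\E[I_2(B)I_2(B')]=2\tr(BB'),\qquad \tfrac12\langle DI_2(B),DI_2(B')\rangle=2\tr(BB')+2I_2(BB').
\end{equation}
A standard normal $g$ satisfies $\log\E e^{x(g^2-1)}\le x^2/(1-2|x|)$ for $|x|<\frac12$. Diagonalizing the symmetric part of $B$, we get the usual bound
\begin{equation}\label{eq:tail}
\P\Big(|I_2(B)|>2\|B\|\big(\sqrt{u\rk B}+u\big)\Big)\le2e^{-u},\qquad u>0.
\end{equation}
If $X,X'$ are centered jointly Gaussian vectors with the same covariance $\Sigma$ and with cross-covariance $\rho\Sigma$, Gebelein's inequality gives, for Borel sets $A,A'$,
\begin{equation}\label{eq:gebelein}
|\P(X\in A,\,X'\in A')-\P(X\in A)\P(X'\in A')|\le|\rho| .
\end{equation}
We also use Gaussian concentration, the Gaussian Poincar\'e inequality, Dudley's entropy bound and Sudakov's minoration (see \cite{BLM}).

\section{Variations along arbitrary partitions}\label{sec:main}

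\subsection{Exact variation over partitions into boxes}

Here $\Pi$ runs over the partitions of $[0,1)^N$ into boxes. We write $\diam\Pi$ and $\vol\Pi$ for the largest diameter and the largest volume of its boxes. Let $\LL(x)=\log\log(e^e\vee x^{-1})$.

\begin{theorem}\label{thm:exact}
Let $N\ge1$ and $H_1,\dots,H_N\in(0,1)$.
\begin{itemize}
\item[(i)] Let $p>0$. Almost surely, for every continuous $f:\real\to[0,\infty)$,
\[
\lim_{\delta\to0}\ \sup_{\diam\Pi\le\delta}\ \sum_{R\in\Pi}f(W_{z_R})\,|R|\left(\frac{|Z(R)|}{\sqrt{2\LL(|R|)}}\right)^{p}=\int_{[0,1]^N}f(W_z)\,dz .
\]
\item[(ii)] Let $H=\min_iH_i$ and $\psi(x)=\big(x/\sqrt{2\LL(x)}\big)^{1/H}$, with $\psi(0)=0$. Almost surely,
\[
\sup_\Pi\sum_{R\in\Pi}\psi(|W(R)|)<\infty\qquad\text{and}\qquad\lim_{\delta\to0}\ \sup_{\vol\Pi\le\delta}\ \sum_{R\in\Pi}\psi(|W(R)|)=1 .
\]
If all the $H_i$ are equal, $\vol\Pi$ may be replaced by $\diam\Pi$.
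\end{itemize}
\end{theorem}

Let $\DD_m$ be the set of dyadic boxes of volume $2^{-m}$ in $[0,1)^N$. The \emph{shape} of a box with sides $2^{-j_1},\dots,2^{-j_N}$ is $(j_1,\dots,j_N)$. There are at most $(m+1)^{N-1}$ shapes in $\DD_m$, with $2^m$ boxes of each shape. For a dyadic box $Q$ and a box $R\subset\real^N$, we write $R\sim Q$ if $R\supset Q$ and each side of $R$ is at most four times the corresponding side of $Q$. Let
\[
Z^*(Q)=\sup_{R\sim Q}|Z(R)| .
\]
Its law does not depend on $Q$. By Gaussian concentration, for every $\varepsilon>0$,
\begin{equation}\label{eq:Zstar}
\P(Z^*(Q)>u)\le C_\varepsilon e^{-(1-\varepsilon)u^2/2},\qquad u>0 .
\end{equation}
A first moment bound over $\DD_m$ loses the factor $m^{N-1}$, which is the source of the constant $2N$ in the law of the iterated logarithm. For disjoint families we reduce this loss to $(\log m)^{N-1}$.

\begin{proof}[Proof of Theorem \ref{thm:exact}]
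Fix $c\in(1,2)$ and call a box $R$ \emph{exceptional} if $Z(R)^2>2c\LL(|R|)$. In Steps 1 and 2 we prove that, for every $p>0$,
\begin{equation}\label{eq:key}
\lim_{\delta\to0}\ \sup_{\vol\Pi\le\delta}\ \sum_{R\in\Pi\text{ exceptional}}|R|\,|Z(R)|^p=0\qquad\text{a.s.}
\end{equation}

\noindent\textbf{Step 1: reduction to dyadic boxes of a given volume.}
Fix $1<c_2<c_1<c$. For $m\ge2$ put $u_m=\sqrt{2c_1\log m}$, $v_m=\sqrt{4(N+1)\log m}$ and
\[
Y_m=\max_{\mathcal F}\sum_{Q\in\mathcal F}(Z^*(Q)-u_m)_+^2 ,
\]
where $\mathcal F$ runs over the families of pairwise disjoint boxes of $\DD_m$.

For each $R\in\Pi$ choose a dyadic box $Q$ with $R\sim Q$. These dyadic boxes are disjoint. If $Q\in\DD_m$, then $2^{-m}\le|R|\le4^N2^{-m}$, so $\LL(|R|)=\log m+O(1)$. If moreover $R$ is exceptional and $m$ is large, then $Z^*(Q)>u_m+1$. Hence, for small $\delta$, the supremum in (\ref{eq:key}) is at most
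\begin{equation}\label{eq:series}
4^N\sum_{m\ge\log_2(1/\delta)}2^{-m}\Big(v_m^pY_m+\sum_{Q\in\DD_m}Z^*(Q)^p\,\1_{\{Z^*(Q)>v_m\}}\Big).
\end{equation}
By (\ref{eq:Zstar}), the inner sum has expectation at most $C2^mm^{N-1}e^{-v_m^2/4}=C2^mm^{-2}$. So it is enough to prove that
\begin{equation}\label{eq:Ym}
\E Y_m\le C\,2^m(\log m)^{N-1}m^{-c_2}.
\end{equation}
Indeed (\ref{eq:series}) is then the tail of an almost surely convergent series.

\medskip\noindent\textbf{Step 2: proof of (\ref{eq:Ym}).}
Let $\bar H=\max_iH_i$ and $A=(N+1)/(1-\bar H)$. Apply Lemma \ref{lem:containers} with $\Delta=m^{2NA+2N+1}$. It gives a deterministic collection $\mathcal C$ of subsets of $\DD_m$ such that every disjoint family lies in some $U\in\mathcal C$, and
\[
\max_{U\in\mathcal C}\#U\le C2^m(\log m)^{N-1},\qquad\log\#\mathcal C\le C2^mm^{-2NA-N-2}\log m .
\]
Next apply Lemma \ref{lem:cutoff} with $\eta=m^{-A}$ and $u=u_m$. In its notation,
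\[
Y_m\le2\max_{U\in\mathcal C}F_U^2+2\sum_{Q\in\DD_m}Z''(Q)^2 .
\]
By part (a) of that lemma, the last sum has expectation at most $C2^mm^{-2}$. By part (b) and (\ref{eq:Zstar}),
\[
(\E F_U)^2\le\E F_U^2\le C\,\#U\,m^{-c_2}.
\]
Part (c) holds with $s^2=Cm^{N-1+2NA}$, and a union bound gives
\[
\E\max_{U\in\mathcal C}(F_U-\E F_U)_+^2\le2s^2(1+\log\#\mathcal C)\le C2^mm^{-2}.
\]
These three estimates prove (\ref{eq:Ym}), and hence (\ref{eq:key}).

\medskip\noindent\textbf{Step 3: upper bounds.}
In (i), the exceptional boxes contribute $o(1)$ by (\ref{eq:key}). The other boxes contribute at most $c^{p/2}$ times a Riemann sum of $f(W)$. Let $c\downarrow1$ along a sequence.

For (ii), note that $|W(R)|\le|R|^H|Z(R)|$. Thus $\psi(|W(R)|)\le|R||Z(R)|^{1/H}$, and (\ref{eq:key}) with $p=1/H$ disposes of the exceptional boxes. If $R$ is not exceptional and $|R|$ is small, then $|W(R)|\le|R|^{H/2}$. Hence $\LL(|W(R)|)\ge\LL(|R|)/c$ and $\psi(|W(R)|)\le c^{1/H}|R|$. So the limit is at most $1$. This argument also bounds the contribution of the boxes of volume at most $\delta$ in an arbitrary partition, because Step 1 only used disjointness. There are at most $1/\delta$ other boxes and $W$ is bounded on the cube, so the supremum over all $\Pi$ is finite.

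\medskip\noindent\textbf{Step 4: lower bounds.}
Now let $0<c<1$, and call $R$ \emph{good} if $Z(R)^2\ge2c\LL(|R|)$. Choose $1<a<1/c$ and put $j_k=\lfloor k^a\rfloor$. Fix $z\in[0,1)^N$, and let $A_k$ be the event that the dyadic cube of side $2^{-j_k}$ containing $z$ is good. Then $\P(A_k)=k^{-ac+o(1)}$, so $\sum_k\P(A_k)=\infty$. By (\ref{eq:nested}) and (\ref{eq:gebelein}), for some $\varepsilon>0$,
\[
\sum_{k<l}|\P(A_k\cap A_l)-\P(A_k)\P(A_l)|\le C\sum_{k<l}2^{-\varepsilon(j_l-j_k)}<\infty .
\]
Chebyshev's inequality shows that almost surely infinitely many $A_k$ occur. By Fubini's theorem, almost surely, almost every $z$ lies in arbitrarily small good dyadic cubes.

Among the good dyadic cubes of diameter at most $\delta$, the maximal ones are therefore disjoint and have total volume $1$. Keep finitely many of them, of total volume at least $1-\delta$, and complete them into a partition with small dyadic cubes. This shows that the limit in (i) is at least $c^{p/2}\int f(W_z)dz$. Let $c\uparrow1$.

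For (ii), suppose that $H_1=H$ and repeat the argument with the slabs $I\times[0,1)^{N-1}$, $I$ dyadic. If all the $H_i$ are equal, keep the cubes. In both cases $|W(R)|=|R|^H|Z(R)|$. A good box of small volume then has $|W(R)|\ge|R|$, so $\LL(|W(R)|)\le\LL(|R|)$ and $\psi(|W(R)|)\ge c^{1/(2H)}|R|$. Again let $c\uparrow1$.
\end{proof}

\subsection{Uniform convergence over grids}

In the rest of this section $N=2$ and $(H_1,H_2)=(\alpha,\beta)$. For a finite family $\pi$ of disjoint intervals, define the operator $A^\gamma_\pi=\sum_{I\in\pi}|I|\,e_I\otimes e_I$ on $\HH_\gamma$. For two such families let
\begin{equation}\label{eq:S}
S(\pi,\tau)=\sum_{I\in\pi}\sum_{J\in\tau}|I||J|\big(Z(I\times J)^2-1\big)=I_2\big(A^\alpha_\pi\otimes A^\beta_\tau\big).
\end{equation}
When $\pi$ and $\tau$ are partitions of $[0,1)$, the quadratic variation along the grid $\pi\times\tau$ is $1+S(\pi,\tau)$. The error of the weighted quadratic variations process is
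\[
\mathrm{Err}_f(\pi,\tau)=\sup_{z\in[0,1]^2}\Big|\sum_{R\in\pi\times\tau,\ z_R\in[0,z]}f(W_{z_R})|R|Z(R)^2-\int_{[0,z]}f(W_y)\,dy\Big| .
\]
Let $|\pi|$ be the mesh of $\pi$. Let $\pi_j$ be the set of $I\in\pi$ with $2^{-j}\le|I|<2^{1-j}$, and let $\ell_j$ be their total length. With $h(x)=x\log(e/x)$, put
\[
\mathcal E(\pi)=\sum_{j\ge0}h(\ell_j),\qquad\theta(\pi,\tau)=|\tau|\,\mathcal E(\pi)+|\pi|\,\mathcal E(\tau).
\]
Thus $\mathcal E(\pi)-1$ is the entropy of the distribution of scales in $\pi$.

\begin{theorem}\label{thm:grids}
Let $0<\alpha,\beta\le\frac12$.
\begin{itemize}
\item[(i)] There is an almost surely finite random variable $K$ such that, for all partitions $\pi,\tau$ of $[0,1)$ and all subfamilies $\pi'\subset\pi$, $\tau'\subset\tau$,
\[
|S(\pi',\tau')|\le K\big(\sqrt{\theta(\pi,\tau)}+\theta(\pi,\tau)\big).
\]
\item[(ii)] Almost surely, $\mathrm{Err}_f(\pi^n,\tau^n)\to0$ for every continuous $f$ and every sequence of grids with $\theta(\pi^n,\tau^n)\to0$.
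\item[(iii)] Let $1/n\le\delta_n\to0$, and let $\mathcal G_n$ be the set of pairs of partitions which both have at most $n$ intervals and mesh at most $\delta_n$. If $\delta_n\log\log n\to0$, then almost surely $\sup_{\mathcal G_n}\mathrm{Err}_f\to0$ for every continuous $f$. Otherwise there is $\eta>0$ such that $\P(\sup_{\mathcal G_n}S\ge\eta)\to1$ along a subsequence.
\end{itemize}
\end{theorem}

\begin{remarks}
1) If the ratio of the longest to the shortest step of $\pi$ stays bounded, so does $\mathcal E(\pi)$. For grids made of two such partitions, (ii) only requires that the mesh tend to zero.

2) The product structure is needed. For the Brownian sheet, merging pairs of adjacent squares of the regular grid as in the introduction moves the limit of the quadratic variation.
\end{remarks}

\begin{proof}
\textbf{(i)} Put $a_j=\#\pi'_j$ and $b_k=\#\tau'_k$, and consider only the indices with $a_j,b_k\ge1$. Let
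\[
x_j=2^{-j}a_j,\qquad y_k=2^{-k}b_k,\qquad\theta_{jk}=2^{-k}h(x_j)+2^{-j}h(y_k).
\]
Lemma \ref{lem:chaining} with $n=2^j$ and $n'=2^k$ gives
\[
|S(\pi'_j,\tau'_k)|\le K_0\big(\sqrt{x_jy_k\theta_{jk}}+\theta_{jk}\big).
\]
Since $h$ increases on $[0,1]$ and $x_j\le\ell_j$, we have $\sum_jh(x_j)\le\mathcal E(\pi)$. Also $\sum_j2^{-j}\le2|\pi|$ over the indices considered, and the same bounds hold for $\tau$. Hence $\sum_{j,k}\theta_{jk}\le2\theta(\pi,\tau)$. As $\sum_{j,k}x_jy_k\le1$, the Cauchy--Schwarz inequality gives (i) with $K=2K_0$.

\medskip\noindent\textbf{(ii)} Work on $\{K<\infty\}$. If $g$ is the indicator of a product set, (i) shows that
\[
\sum_{R\in\pi^n\times\tau^n,\ z_R\in[0,z]}g(z_R)|R|\big(Z(R)^2-1\big)\longrightarrow0
\]
uniformly in $z$. Since $\sum_R|R|(Z(R)^2+1)\to2$, this extends to uniform limits of linear combinations of such indicators, and so to $g=f(W)$. The meshes tend to zero because $\mathcal E\ge1$. Hence the Riemann sums of $f(W)$ converge uniformly in $z$, and (ii) follows.

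\medskip\noindent\textbf{(iii)} If $\#\pi\le n$, then $\sum_jj\ell_j\le\sum_{I\in\pi}|I|\log_2(2/|I|)\le1+\log_2n$. A law on the nonnegative integers with mean $\mu$ has entropy at most $1+\log(1+\mu)$. So $\mathcal E(\pi)\le2+\log(2+\log_2n)$, and the first assertion follows from (ii).

Conversely, pass to a subsequence on which $\delta_n\log\log n\ge c>0$. Let $\tau$ be the regular partition with $m=\lceil1/\delta_n\rceil$ intervals. Then $m\to\infty$, and $m\le(2/c)\log\log n$ for large $n$. For an interval $I$, consider the vector $X_I=(Z(I\times J))_{J\in\tau}$. Its covariance $\Sigma$ does not depend on $I$ and has trace $m$, and $\|\Sigma\|\le2$ by Lemma \ref{lem:bessel}. So $|X_I|^2/m$ has mean $1$ and variance at most $4/m$.

Fix a small $\varepsilon>0$ and call $I$ \emph{good} if $|X_I|^2\ge(1+\varepsilon)m$. Let $p_n$ be the probability of this event. For large $n$, the vector $(1+\varepsilon)X_I$ satisfies the same inequality with probability at least $\frac12$. The density of its law with respect to that of $X_I$ has second moment $(s(2-s))^{-m/2}$, where $s=(1+\varepsilon)^2$. By the Cauchy--Schwarz inequality,
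\[
p_n\ge\tfrac14\,(s(2-s))^{m/2}\ge\tfrac14(\log n)^{-1/4},
\]
provided that $\varepsilon$ is so small that $\log(s(2-s))\ge-c/4$.

Let $k=\lfloor\sqrt{\log_2n}\rfloor$ and consider the dyadic intervals of generations $k,2k,\dots,k^2$. For fixed $x$, the number of good ones containing $x$ has mean $kp_n\to\infty$. The cross-covariance of $X_I$ and $X_{I'}$ is $\langle e_I,e_{I'}\rangle\Sigma$. By (\ref{eq:nested}) and (\ref{eq:gebelein}), the variance of this number is at most $kp_n+2k^22^{-\alpha k}$. Chebyshev's inequality and Fubini's theorem show that the length covered by these good intervals tends to $1$ in probability.

Let $\pi$ consist of the maximal ones among them, completed by dyadic intervals of generation $k^2$. Then $\#\pi\le2^{k^2}\le n$, and $|\pi|\le2^{-k}\le\delta_n$ for large $n$. Finally $1+S(\pi,\tau)=\sum_{I\in\pi}|I||X_I|^2/m$ is at least $1+\varepsilon$ times the covered length. We may take $\eta=\varepsilon/2$.
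\end{proof}

\subsection{Extreme fluctuations over grids}

Let $\BB_n$ be the set of partitions of $[0,1)$ whose intervals have lengths in $[1/n,2/n]$. To describe the constant in (\ref{eq:res3}) we recall the Parisi functional of a finite set $\mathcal S\subset\real^d$.

Take $y\ge0$, numbers $0=\zeta_0<\zeta_1<\dots<\zeta_{k+1}=1$ and symmetric $d\times d$ matrices $0=q_{-1}\le q_0\le\dots\le q_k$. Let $w_0,\dots,w_k$ be independent centered Gaussian vectors with covariances $2(q_l-q_{l-1})$. Define
\begin{equation}\label{eq:recursion}
X_k=\log\sum_{\sigma\in\mathcal S}\exp\Big(\sigma\cdot\sum_{l=0}^kw_l-\sigma\cdot q_k\sigma+y|\sigma|^2\Big),\qquad X_{l-1}=\frac1{\zeta_l}\log\E_{w_l}e^{\zeta_lX_l}
\end{equation}
for $1\le l\le k$. For $t>0$ let
\begin{equation}\label{eq:parisi}
\mathcal P(\mathcal S,t)=\sup_{y\ge0}\ \inf_{k,\zeta,q}\Big\{\E X_0+\frac1{4t}\Big(\sum_{l=0}^k(\zeta_{l+1}-\zeta_l)\|q_l\|^2-y^2\Big)\Big\}.
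\end{equation}
For integers $L\ge1$ and $r\ge0$, let $\mathcal S_{L,r}$ be the set of the operators $A^\alpha_\pi$, where $\pi$ is a partition of $[0,L)$ with lengths in $[1,2]$ and endpoints in $2^{-r}\mathbb Z$. With the Hilbert--Schmidt product, this is a finite subset of a Euclidean space.

\begin{theorem}\label{thm:parisi}
Let $0<\alpha,\beta\le\frac12$. The following hold almost surely, for both choices of the sign.
\begin{itemize}
\item[(i)] The sequence $\sqrt n\,\sup_{\pi,\tau\in\BB_n}(\pm S(\pi,\tau))$ has a positive lower limit and a finite upper limit.
\item[(ii)] If $\alpha=\beta$, then $\sqrt n\,\sup_{\pi\in\BB_n}(\pm S(\pi,\pi))\to\mathsf P_\alpha$, where
\[
\mathsf P_\alpha=\lim_{r\to\infty}\lim_{L\to\infty}\lim_{t\to\infty}L^{-3/2}t^{-1/2}\,\mathcal P(\mathcal S_{L,r},t)\in(0,\infty).
\]
\end{itemize}
\end{theorem}

\begin{remarks}
1) Part (i) shows that the term $\sqrt\theta$ in Theorem \ref{thm:grids} has the right order.

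2) If $\pi$ and $\tau$ vary separately, or if $\alpha\ne\beta$, Step 2 below still reduces the problem to a Gaussian spin glass. Its covariance is then a product of two different overlaps, which is not a convex function of them. In these cases we do not prove that a limit exists.
\end{remarks}

\begin{proof}
\textbf{Step 1: discretization.}
Let $\BB_{n,r}$ be the set of $\pi\in\BB_n$ with endpoints in $2^{-r}n^{-1}\mathbb Z$. Then $\#\BB_{n,r}\le(2^r+2)^n$, and the rounding $\pi\mapsto\pi^{(r)}$ of Lemma \ref{lem:chaining} maps $\BB_n$ into $\BB_{n,r}$. That lemma applies with $a,b\le n$ and $\Lambda\le2n$. It gives, for all $\pi,\tau\in\BB_n$,
\begin{equation}\label{eq:disc}
\sqrt n\,|S(\pi,\tau)|\le4K_0,\qquad\sqrt n\,|S(\pi,\tau)-S(\pi^{(r)},\tau^{(r)})|\le4K_02^{-r(\alpha\wedge\beta)/2}.
\end{equation}
This proves the upper bound in (i).

\medskip\noindent\textbf{Step 2: replacement by a Gaussian field.}
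Fix $r$ and nonempty deterministic sets $T_n\subset\BB_{n,r}\times\BB_{n,r}$. For $x=(\pi,\tau)\in T_n$ put
\[
B_x=(nA^\alpha_\pi)\otimes(nA^\beta_\tau),\qquad F_x=I_2(B_x)=n^2S(\pi,\tau).
\]
Let $(G_x)$ be a centered Gaussian family with covariance $2\tr(B_xB_{x'})$. We claim that
\begin{equation}\label{eq:univ}
n^{-3/2}\Big(\max_{x\in T_n}(\pm F_x)-\E\max_{x\in T_n}G_x\Big)\longrightarrow0\qquad\text{a.s.}
\end{equation}
We have $\rk B_x\le n^2$, and $\|B_x\|\le16$ by Lemma \ref{lem:bessel}. Since $\log\#T_n\le C_rn$, (\ref{eq:tail}) and a union bound give
\begin{equation}\label{eq:maxgamma}
\Big\|\max_{x,x'\in T_n}|I_2(B_xB_{x'})|\Big\|_{L^2(\Omega)}\le C_rn^{3/2}.
\end{equation}
Let $F^*=\max_x(\pm F_x)$. By (\ref{eq:gamma}), (\ref{eq:maxgamma}) and Lemma \ref{lem:comparison},
\[
|\E F^*-\E\max_xG_x|\le C_rn^{5/4}.
\]
Moreover $\|DF^*\|\le\max_x\|DF_x\|$. The Poincar\'e inequality in $L^4$, with (\ref{eq:gamma}) and (\ref{eq:maxgamma}), gives
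\[
\E|F^*-\E F^*|^4\le C\,\E\max_x\|DF_x\|^4\le C_rn^4 .
\]
So $\P(|F^*-\E F^*|>\varepsilon n^{3/2})\le C_r\varepsilon^{-4}n^{-2}$, and (\ref{eq:univ}) follows from the Borel--Cantelli lemma.

\medskip\noindent\textbf{Step 3: lower bounds.}
For elements $a,a'$ and $b,b'$ of two Hilbert spaces,
\begin{align*}
4|a\otimes b-a'\otimes b'|^2={}&|a-a'|^2|b+b'|^2+|a+a'|^2|b-b'|^2\\
&+2(|a|^2-|a'|^2)(|b|^2-|b'|^2).
\end{align*}
The last term is nonnegative if $b=b'$, and also if $(a,a')=(b,b')$. The operators $nA^\beta_\tau$ are nonnegative, with trace $n$ and rank at most $n$. Hence $\|nA^\beta_\tau+nA^\beta_{\tau'}\|_2^2\ge\|nA^\beta_\tau\|_2^2\ge n$.

Let $\pi$ run over the $e^{cn}$ or more partitions given by Lemma \ref{lem:separated}. For (i), let $T_n$ consist of the pairs $(\pi,\tau)$ with $\tau$ the regular partition. For (ii), let it consist of the pairs $(\pi,\pi)$. In both cases
\[
\E(G_x-G_{x'})^2=2\|B_x-B_{x'}\|_2^2\ge cn^2/2\qquad\text{for }x\neq x'.
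\]
Sudakov's minoration gives $\E\max_xG_x\ge c'n^{3/2}$ with $c'>0$. By (\ref{eq:univ}), this completes (i) and shows that the lower limit in (ii) is positive.

\medskip\noindent\textbf{Step 4: reduction to a product space.}
Let $\alpha=\beta$, fix $r$, and write $G_\pi$ for $G_{(\pi,\pi)}$. After a dilation by $n$, we regard $\pi\in\BB_{n,r}$ as a partition of $[0,n)$ with lengths in $[1,2]$. Then $\E[G_\pi G_{\pi'}]=2\varrho(\pi,\pi')^2$, with the overlap
\[
\varrho(\pi,\pi')=\tr(A^\alpha_\pi A^\alpha_{\pi'})=\sum_{I\in\pi}\sum_{I'\in\pi'}|I||I'|\langle e_I,e_{I'}\rangle^2 .
\]
By (\ref{eq:decay}), each term is at most $C(1+\dist(I,I'))^{-2}$. In particular each interval contributes at most $C$, and $\varrho\le Cn$.

Fix $L\ge6$ and let $M=\lfloor n/L\rfloor$. In each block $[(i-1)L,iL)$, $1\le i\le M$, keep the intervals of $\pi$ which lie in the block at distance at least $1$ from both of its ends. This leaves two gaps with lengths in $[1,3]$. Fill a gap by one interval if its length is at most $2$, and otherwise by a unit interval and one more interval. We obtain a partition of the block. After a translation, its operator is an element $\sigma_i(\pi)$ of $\mathcal S_{L,r}$.

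The map $\pi\mapsto\sigma(\pi)\in\mathcal S_{L,r}^M$ is onto, because nothing is changed in the blocks when $0,L,\dots,ML$ are already endpoints of $\pi$. In general, at most $C(M+L)$ intervals are removed or added. Pairs of intervals lying in different blocks contribute at most $CM\log L$ to the overlap. Therefore
\[
\Big|\varrho(\pi,\pi')-\sum_{i=1}^M\sigma_i(\pi)\cdot\sigma_i(\pi')\Big|\le C(M\log L+L).
\]
Let $\widehat G_M$ be the field of Lemma \ref{lem:parisi} for $\mathcal S=\mathcal S_{L,r}$. The covariances of $(G_\pi)_\pi$ and $(\widehat G_M(\sigma(\pi)))_\pi$ differ by at most $Cn(M\log L+L)$. Lemmas \ref{lem:comparison} and \ref{lem:parisi} give
\[
\limsup_{n\to\infty}\Big|n^{-3/2}\,\E\max_{\pi\in\BB_{n,r}}G_\pi-L^{-3/2}\lim_{t\to\infty}t^{-1/2}\mathcal P(\mathcal S_{L,r},t)\Big|\le C_r\sqrt{\frac{\log L}{L}} .
\]
The first term inside the absolute value does not depend on $L$, and the second does not depend on $n$. So they converge, as $n\to\infty$ and as $L\to\infty$ respectively, to a common limit $\mathsf P_{\alpha,r}$.

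By (\ref{eq:univ}), $\sqrt n\max_{\pi\in\BB_{n,r}}(\pm S(\pi,\pi))\to\mathsf P_{\alpha,r}$ almost surely. The sequence $(\mathsf P_{\alpha,r})_r$ is nondecreasing, positive by Step 3, and bounded by (\ref{eq:disc}). Letting $r\to\infty$ in the second bound of (\ref{eq:disc}) proves (ii).
\end{proof}

\section{Useful lemmas}\label{sec:lemmas}

The first two lemmas serve for Theorem \ref{thm:exact}, and the others for Theorems \ref{thm:grids} and \ref{thm:parisi}.

\begin{lemma}\label{lem:containers}
Let $m\ge1$, $\Delta\ge2$ and $\nu=\#\DD_m/\Delta$. There is a collection $\mathcal C$ of subsets of $\DD_m$ such that every family of pairwise disjoint boxes of $\DD_m$ is contained in a member of $\mathcal C$, and
\[
\log\#\mathcal C\le\nu\log(e\Delta),\qquad\max_{U\in\mathcal C}\#U\le\nu+2^{m+1}\big(1+2\log_2(2\Delta)\big)^{N-1}.
\]
\end{lemma}

\begin{proof}
Call two distinct boxes \emph{neighbours} if they meet. We first show that if every box of $V\subset\DD_m$ has fewer than $\Delta$ neighbours in $V$, then
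\begin{equation}\label{eq:sparse}
\#V\le2^{m+1}\big(1+2\log_2(2\Delta)\big)^{N-1}.
\end{equation}
For $Q\in V$, let $Q^\circ$ be what remains of $Q$ after removing every $Q'\in V$ with $|Q\cap Q'|\le2^{-m}/(2\Delta)$. Then $|Q^\circ|\ge2^{-m-1}$. If boxes of $\DD_m$ with shapes $j$ and $j'$ meet, their intersection has volume
\[
2^{-m-\sum_i(j_i'-j_i)_+}\le2^{-m-\max_i|j_i-j_i'|},
\]
because $\sum_ij_i=\sum_ij'_i$. So if $z\in Q^\circ$ and $z\in Q'\in V$, then $\max_i|j_i-j_i'|<\log_2(2\Delta)$. A box of $\DD_m$ containing $z$ is determined by the first $N-1$ coordinates of its shape. Hence each point lies in at most $(1+2\log_2(2\Delta))^{N-1}$ of the sets $Q^\circ$. Integrating over the unit cube gives (\ref{eq:sparse}).

We now run the algorithm of \cite{KleitmanWinston}. Order $\DD_m$ once and for all, and let $\mathcal F$ be a disjoint family. Start with $V=\DD_m$ and $\mathcal T=\emptyset$. As long as some box of $V$ has at least $\Delta$ neighbours in $V$, take the first such box $Q$.
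\begin{itemize}
\item If $Q\in\mathcal F$, add $Q$ to $\mathcal T$, and delete $Q$ and its neighbours from $V$.
\item If $Q\notin\mathcal F$, delete only $Q$ from $V$.
\end{itemize}
No neighbour of a box of $\mathcal F$ belongs to $\mathcal F$, so at the end $\mathcal F\subset\mathcal T\cup V$. Each addition to $\mathcal T$ deletes at least $\Delta$ boxes, so $\#\mathcal T\le\nu$. The final $V$ satisfies (\ref{eq:sparse}). It is determined by $\mathcal T$, since the algorithm makes the same steps when $\mathcal F$ is replaced by $\mathcal T$. The set $\DD_m$ has at most $(e\Delta)^\nu$ subsets of size at most $\nu$. Take for $\mathcal C$ the collection of the sets $\mathcal T\cup V$.
\end{proof}

\begin{lemma}\label{lem:cutoff}
Let $m\ge2$, $0<\eta\le1$, $u\ge0$ and $\bar H=\max_iH_i$. There are nonnegative random variables $Z'(Q)$ and $Z''(Q)$, $Q\in\DD_m$, with $Z^*(Q)\le Z'(Q)+Z''(Q)$, such that:
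\begin{itemize}
\item[(a)] $\E Z''(Q)^2\le C\eta^{1-\bar H}$;
\item[(b)] $\E(Z'(Q)-u)_+^2\le\E(Z^*(Q)-u)_+^2$;
\item[(c)] for every $U\subset\DD_m$, the variable $F_U=\big(\sum_{Q\in U}(Z'(Q)-u)_+^2\big)^{1/2}$ satisfies
\[
\P(F_U>\E F_U+st)\le e^{-t^2/2}\quad\text{for }t>0,\qquad\text{where }s^2=Cm^{N-1}\eta^{-2N}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
For $Q$ of shape $j$, let $P_j$ be the orthogonal projection of $\HH$ onto the frequencies with $|\xi_i|\ge\eta2^{j_i}$ for all $i$. Using continuous versions, set
\[
Z'(Q)=\sup_{R\sim Q}|W(P_je_R)|,\qquad Z''(Q)=\sup_{R\sim Q}|W(e_R-P_je_R)| .
\]
The variable $W(P_je_R)$ is the conditional expectation of $Z(R)$ given the restriction of $W$ to the range of $P_j$. So (b) follows from Jensen's inequality. When only one shape is involved, we may dilate the axes so that $j=0$ and the dyadic boxes are unit cubes.

\medskip\noindent\textbf{Proof of (a).} For $1\le|I|\le4$, the Fourier transform of $e_I$ is bounded by $4$. Hence
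\[
\|e_R-P_0e_R\|^2\le C\sum_i\eta^{2-2H_i}\le C\eta^{2-2\bar H}.
\]
The map $R\mapsto e_R-P_0e_R$ is H\"older continuous in the corners of $R$, uniformly in $\eta$. Its range therefore has polynomial covering numbers. Dudley's bound and Gaussian concentration give $\E Z''(Q)^2\le C\eta^{2-2\bar H}\log(e/\eta)$, which implies (a).

\medskip\noindent\textbf{Proof of (c).} Write $j(Q)$ for the shape of $Q$. The variable $F_U$ is the supremum of the Gaussian variables
\[
\sum_{Q\in U}\big(c_QW(P_{j(Q)}e_{R_Q})-|c_Q|u\big)
\]
over all $R_Q\sim Q$ and all real $c_Q$ with $\sum_Qc_Q^2\le1$. By Gaussian concentration, it suffices to bound their variances by $s^2$.

Consider first the boxes of one shape, dilated to unit cubes $Q=k+[0,1)^N$ with $k\in\mathbb Z^N$. Let $\gamma=\min(\frac14,H_1,\dots,H_N)$. For $|\xi_i|\ge\eta$ we have $|\xi_i|^{1-2H_i}\le\eta^{-2}|\xi_i|^{1-2\gamma}$. So every step function $\varphi$ satisfies
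\[
\|P_0\varphi\|_\HH^2\le C\eta^{-2N}\|\varphi\|^2_{\HH_\gamma^{\otimes N}} .
\]
By (\ref{eq:decay}), the scalar product of $\1_{R_Q}$ and $\1_{R_{Q'}}$ in $\HH_\gamma^{\otimes N}$ is bounded in absolute value by $C\prod_i(1+|k_i-k_i'|)^{-3/2}$, which is summable in $k'$. Also $e_{R_Q}$ is $\1_{R_Q}$ times a factor at most $1$. Schur's test gives
\[
\Big\|P_0\sum_Qc_Qe_{R_Q}\Big\|^2\le C\eta^{-2N}\sum_Qc_Q^2 .
\]
There are at most $(m+1)^{N-1}$ shapes, and the Cauchy--Schwarz inequality over the shapes concludes the proof.
\end{proof}

\begin{lemma}\label{lem:bessel}
Let $\gamma\le\frac12$ and let $I_1,\dots,I_a$ be disjoint intervals. Then, in $\HH_\gamma$,
\[
\Big\|\sum_ic_i\1_{I_i}\Big\|^2\le2\sum_ic_i^2|I_i|^{2\gamma}.
\]
In particular $\|A^\gamma_\pi\|\le2\max_{I\in\pi}|I|$.
\end{lemma}

\begin{proof}
After adding the gaps with zero coefficients, we may assume that the union is an interval $I$. By (\ref{eq:cov}) and concavity, $\langle\1_{I_i},\1_{I_k}\rangle\le0$ for $i\ne k$. By (\ref{eq:nested}), $\langle\1_{I_i},\1_I\rangle\ge0$. Hence $\sum_k|\langle\1_{I_i},\1_{I_k}\rangle|\le2|I_i|^{2\gamma}$, and we conclude with $2|c_ic_k|\le c_i^2+c_k^2$. For the last assertion, write $A_\pi^\gamma=T_\pi T_\pi^*$, where $T_\pi:\real^a\to\HH_\gamma$ is given by $T_\pi c=\sum_ic_i|I_i|^{1/2-\gamma}\1_{I_i}$.
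\end{proof}

For $1\le a\le n$, let $\mathcal I(n,a)$ be the set of families of $a$ disjoint subintervals of $[0,1)$ with lengths in $[1/n,2/n]$. For $\pi\in\mathcal I(n,a)$ and $r\ge0$, let $\pi^{(r)}$ be obtained by rounding all endpoints down to $2^{-r}n^{-1}\mathbb Z$. Rounding is monotone and commutes with translation by $1/n$, so $\pi^{(r)}\in\mathcal I(n,a)$.

\begin{lemma}\label{lem:chaining}
Let $\alpha,\beta\le\frac12$ and $\gamma=\alpha\wedge\beta$. There is an almost surely finite random variable $K_0$ with the following property. For all $n,n',a,b,r$ and all $\pi\in\mathcal I(n,a)$, $\tau\in\mathcal I(n',b)$,
\[
|S(\pi,\tau)|+2^{r\gamma/2}\big|S(\pi,\tau)-S(\pi^{(r)},\tau^{(r)})\big|\le K_0\,\frac{\sqrt{ab\Lambda}+\Lambda}{nn'},
\]
where $\Lambda=a\log(en/a)+b\log(en'/b)$.
\end{lemma}

\begin{proof}
Order the intervals from left to right and use the operators $T_\pi$ of the previous proof, with index $\alpha$. We have $\|T_\pi\|\le2n^{-1/2}$. From $\pi^{(r-1)}$ to $\pi^{(r)}$, each coefficient $|I_i|^{1/2-\alpha}$ changes by at most $C2^{-r}n^{\alpha-1/2}$. Each indicator changes by the difference of the indicators of two intervals of length at most $2^{-r}/n$, one at each end. The small intervals at the left ends are pairwise disjoint, and so are those at the right ends. Three applications of Lemma \ref{lem:bessel} give
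\[
\|T_{\pi^{(r)}}-T_{\pi^{(r-1)}}\|\le C2^{-r\alpha}n^{-1/2}.
\]
The same holds for $\tau$, with $\beta$ and $n'$. Put $B_0=A^\alpha_{\pi^{(0)}}\otimes A^\beta_{\tau^{(0)}}$ and
\[
B_r=A^\alpha_{\pi^{(r)}}\otimes A^\beta_{\tau^{(r)}}-A^\alpha_{\pi^{(r-1)}}\otimes A^\beta_{\tau^{(r-1)}},\qquad r\ge1 .
\]
Then $\|B_r\|\le C2^{-r\gamma}/(nn')$ and $\rk B_r\le2ab$.

There are at most $\binom na2^a$ possibilities for $\pi^{(0)}$, and each further level multiplies the count by at most $4^a$. The operator $B_r$ is determined by $(\pi^{(r)},\tau^{(r)})$. So for given $n,n',a,b$ it takes at most $e^{2(r+1)\Lambda}$ values. Note also that $\Lambda\ge\log(e^2nn')$.

Let $\lambda\ge5$ and apply (\ref{eq:tail}) with $u=\lambda(r+1)\Lambda$. The bounds
\[
|I_2(B_r)|\le C\lambda(r+1)2^{-r\gamma}\,\frac{\sqrt{ab\Lambda}+\Lambda}{nn'}
\]
hold simultaneously for all choices of the parameters, outside an event of probability at most
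\[
2\sum_{n,n'\ge1}nn'\sum_{r\ge0}(e^2nn')^{-(\lambda-2)(r+1)}\le Ce^{-2\lambda}.
\]
So almost surely they hold for some $\lambda$. By continuity of $W$, we have $S(\pi,\tau)=\sum_{l\ge0}I_2(B_l)$ and $S(\pi,\tau)-S(\pi^{(r)},\tau^{(r)})=\sum_{l>r}I_2(B_l)$. Summing the bounds proves the lemma.
\end{proof}

The next inequality is due to Chatterjee \cite{Chatterjee} for $q=1$. Its proof on Wiener space follows \cite{NPV}.

\begin{lemma}\label{lem:comparison}
Let $(F_x)_{x\in T}$ be a finite family in the $q$th chaos, and let $(G_x)_{x\in T}$ be a centered Gaussian family. Put $\kappa=\E\max_{x,x'}\big|q^{-1}\langle DF_x,DF_{x'}\rangle-\E[G_xG_{x'}]\big|$. Then
\[
\big|\E\max_xF_x-\E\max_xG_x\big|\le2\sqrt{\kappa\log\#T}.
\]
\end{lemma}

\begin{proof}
Take $G$ independent of $F$. For $\lambda>0$ let $\phi(v)=\lambda^{-1}\log\sum_xe^{\lambda v_x}$. Then $0\le\phi(v)-\max_xv_x\le\lambda^{-1}\log\#T$ and $\sum_{x,x'}|\partial_x\partial_{x'}\phi|\le2\lambda$. Let $Y_t=\sqrt tF+\sqrt{1-t}\,G$. By (\ref{eq:ibp}) and Gaussian integration by parts,
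\[
\frac d{dt}\E\phi(Y_t)=\frac12\sum_{x,x'}\E\Big[\partial_x\partial_{x'}\phi(Y_t)\big(q^{-1}\langle DF_x,DF_{x'}\rangle-\E[G_xG_{x'}]\big)\Big].
\]
This is at most $\lambda\kappa$ in absolute value. So the expected maxima differ by at most $\lambda\kappa+\lambda^{-1}\log\#T$, and it remains to optimize in $\lambda$.
\end{proof}

\begin{lemma}\label{lem:separated}
There is $c>0$ such that, for large $n$, the set $\BB_{n,0}$ contains at least $e^{cn}$ partitions any two of which satisfy $\|nA^\alpha_\pi-nA^\alpha_{\pi'}\|_2^2\ge cn$.
\end{lemma}

\begin{proof}
Consider the partitions whose endpoints are $1$, all the points $2i/n$, and any subset of the points $(2i-1)/n$, $1\le i\le\lfloor n/2\rfloor$. By the Gilbert--Varshamov bound, we can choose $e^{c_0n}$ such subsets which pairwise differ in at least $c_0n$ points.

Let $\epsilon_0,\dots,\epsilon_n$ be the canonical basis of $\real^{n+1}$. Let $\Phi$ be the linear map sending $e_{[(i-1)/n,i/n)}$ to $\epsilon_i-\epsilon_{i-1}$ for each $i$. The spectral density of fractional Gaussian noise is a constant times
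\[
|1-e^{\mathrm i\omega}|^2\sum_{k\in\mathbb Z}|\omega+2\pi k|^{-1-2\alpha},
\]
and the series is bounded below. So $\|\Phi\|\le C$, uniformly in $n$. The diagonal entry of the matrix $(\Phi\otimes\Phi)(nA^\alpha_\pi)$ at the index $2i-1$ is $2$ if $(2i-1)/n$ is an endpoint of $\pi$, and $0$ otherwise. Hence $C^4\|nA^\alpha_\pi-nA^\alpha_{\pi'}\|_2^2\ge4c_0n$.
\end{proof}

\begin{lemma}\label{lem:parisi}
Let $\mathcal S\subset\real^d$ be finite. Let $\widehat G_M$ be the centered Gaussian field on $\mathcal S^M$ with covariance $2\big(\sum_{i=1}^M\sigma_i\cdot\sigma_i'\big)^2$. Then the following limits exist and are finite and equal:
\[
\lim_{M\to\infty}M^{-3/2}\,\E\max_{\mathcal S^M}\widehat G_M=\lim_{t\to\infty}t^{-1/2}\,\mathcal P(\mathcal S,t).
\]
\end{lemma}

\begin{proof}
We use \cite[Theorem 1.1 and (1.14)]{ChenMourrat}, which states the following. Let $\mu$ be a compactly supported probability measure on $\real^d$. Let $H_M$ be a centered Gaussian field on $(\real^d)^M$ with covariance $M\xi(M^{-1}\sum_i\sigma_i\sigma_i'^{\mathsf T})$. Here $\xi$ is an absolutely convergent power series with $\xi(0)=0$, convex on the nonnegative symmetric matrices. Put $\xi^*(a)=\sup_{b\ge0}\{\tr(ab)-\xi(b)\}$. Then
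\begin{multline*}
\lim_{M\to\infty}\frac1M\E\log\int\exp\Big(\sqrt{2t}\,H_M(\sigma)-tM\xi\Big(\frac1M\sum_i\sigma_i\sigma_i^{\mathsf T}\Big)\Big)d\mu^{\otimes M}(\sigma)\\
=\inf_{k,\zeta,q}\Big\{\E X_0+t\sum_{l=0}^k(\zeta_{l+1}-\zeta_l)\,\xi^*(q_l/t)\Big\},
\end{multline*}
where $X_0$ is given by (\ref{eq:recursion}) with $y=0$ and with the sum over $\mathcal S$ replaced by an integral against $\mu$. (In \cite{ChenMourrat} the infimum runs over bounded increasing paths. The functional is extended from step paths by continuity, so the value is the same.)

Take $\xi(a)=(\tr a)^2$ and $H_M=(2M)^{-1/2}\widehat G_M$. Then $\xi^*(a)=\|a\|^2/4$ for $a\ge0$. Take $\mu$ proportional to $e^{y|\sigma|^2}$ on $\mathcal S$. With $\rho(\sigma)=M^{-1}\sum_i|\sigma_i|^2$, we find that
\[
\phi_M(y):=\frac1M\E\log\sum_{\sigma\in\mathcal S^M}\exp\Big(\sqrt{t/M}\,\widehat G_M(\sigma)-\frac M{4t}\big(y-2t\rho(\sigma)\big)^2\Big)
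\]
converges to the inner infimum in (\ref{eq:parisi}).

Let $\phi_M$ be the same quantity without the quadratic penalty. It is bounded in $M$ by Jensen's inequality, and $\phi_M\ge\phi_M(y)$ for every $y$. Let $Y$ be a finite $\varepsilon$-net of $[0,2t\max_{\mathcal S}|\sigma|^2]$. Each $\sigma$ has penalty at most $M\varepsilon^2/(4t)$ for some $y\in Y$. The logarithms above have variance $O(M)$ by Gaussian concentration. Hence
\[
\phi_M\le\max_{y\in Y}\phi_M(y)+\frac{\varepsilon^2}{4t}+o(1).
\]
It follows that $\phi_M\to\mathcal P(\mathcal S,t)$. Finally,
\[
0\le\phi_M-\sqrt t\,M^{-3/2}\,\E\max_{\mathcal S^M}\widehat G_M\le\log\#\mathcal S .
\]
Divide by $\sqrt t$, and let $M\to\infty$ and then $t\to\infty$.
\end{proof}

\end{document}
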